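# MIN–MAX BIAS OF SCALE ESTIMATES IN REGRESSION WITH MANY NORMAL CARRIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine what $p$ nuisance regression coefficients cost when an error scale is estimated robustly from $n$ observations. The carriers are normal with unknown covariance matrix. The errors are independent of the carriers and have an $\varepsilon$-contaminated normal distribution with unknown location, where $\varepsilon\in(0,1/2)$ is known. Let $B(\varepsilon)$ be the min-max bias of log scale, over all estimates, when there is no nuisance parameter. If $p/n$ stays below a constant smaller than $1-\varepsilon$, the least error that can be guaranteed with fixed confidence exceeds $B(\varepsilon)$ by a term of exact order $n^{-1/2}+p/(n\log n)$. Thus proportionally many nuisance parameters add no asymptotic bias, but they slow convergence to the rate $1/\log n$. If $p/n$ stays above a constant larger than $1-\varepsilon$, no finite error can be guaranteed. When the carriers may also be contaminated and $p/n$ is small, we obtain the order of the excess up to a factor $\log n$.

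## 1. INTRODUCTION

Martin and Zamar (1986) carried Huber's (1964) min-max bias problem from location to scale. Among M-estimates, with location known, they found that scaled order statistics are optimal. They also observed that centering at the median raises the maximal bias appreciably, and they asked how relevant the asymptotic theory is for finite samples. Martin and Zamar (1993) later treated general centering and were led to the shortest half of the data.

In regression these two issues merge. A scale estimate has to contend with $p$ location-type parameters, and $p$ is often a sizable fraction of $n$. The residuals then no longer have the distribution of the errors (Portnoy, 1986; Mammen, 1996; El Karoui et al., 2013), and the usual robust residual scales need correction (Maronna and Yohai, 2010). Other parts of the classical theory also change. For example, the min-max variance of Huber's regression estimate becomes infinite at a critical value of $p/n$ (Donoho and Montanari, 2015). One would therefore expect the min-max bias of scale to grow with $p/n$. We show that, in the following model, it does not.

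We observe

$$y_i=x_i^T\beta+e_i,\qquad i=1,\dots,n. \tag{1.1}$$

The carriers $x_i\in\mathbf R^p$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ nonsingular. The errors are independent of each other and of the carriers, with common distribution

$$F=(1-\varepsilon)N(\mu,\sigma^2)+\varepsilon H. \tag{1.2}$$

The fraction $\varepsilon\in(0,1/2)$ is fixed and known. All of $\beta,\Sigma,\mu,\sigma$ and the arbitrary distribution $H$ are unknown. The case $p=0$ is the normal model of Section 5 of Martin and Zamar (1986).

Fix $\alpha\in(0,1/2)$. Let $R(n,p)$ be the infimum of the numbers $d$ for which some estimate $\hat s$ satisfies

$$P\{|\log(\hat s/\sigma)|>d\}\le\alpha\qquad\text{for all }\beta,\Sigma,\mu,\sigma,H. \tag{1.3}$$

No restriction is placed on the form of $\hat s$. Our main result is that, for $p\le\gamma n$ with $\gamma<1-\varepsilon$,

$$R(n,p)-B(\varepsilon)\ \asymp\ \frac1{\sqrt n}+\frac{p}{n\log n}. \tag{1.4}$$

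Here $B(\varepsilon)$ is the explicit constant (2.1), which is also the min-max bias when $\beta$ and $\mu$ are known. For $p\ge\gamma n$ with $\gamma>1-\varepsilon$, on the other hand, $R(n,p)$ is eventually infinite.

The constant $B(\varepsilon)$ is a two-point bound of the kind used by Huber (1964) and He and Simpson (1993), and no novelty is claimed for it when $p$ is fixed. To our knowledge, both its attainability when $p/n$ does not vanish and the order (1.4) are new.

Several ingredients come from earlier work. El Karoui and Purdom (2018) proposed deconvolving a normal law from prediction residuals in order to repair the bootstrap. Kernel deconvolution and its logarithmic rates are treated by Carroll and Hall (1988) and Fan (1991). Our pilot fit is a quantile version of Rousseeuw's (1984) least median of squares, and we estimate its error by a bounded-score version of the moment estimates of Dicker (2014). The upper bound must in addition hold uniformly in $H$, without magnifying the effect of the contamination. The lower bound must show that no use of the $n$ observations can avoid a deconvolution problem.

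Section 2 states the main theorem and constructs the estimate. Section 3 proves the lower bounds. Section 4 shows that the whole maximal bias curve of the median absolute deviation about the median (MADM) can also be recovered. Section 5 allows the carriers to be contaminated. The main arguments appear with the theorems, and the supporting lemmas are proved in Section 6.

## 2. THE SCALE PROBLEM WITH MANY NUISANCE PARAMETERS

### 2.1 The Min-Max Error

Write $\phi_\rho$ for the $N(0,\rho^2)$ density. For $\rho>1$ the densities $\phi_1$ and $\phi_\rho$ cross at $\pm a_\rho$, where $a_\rho^2=2\rho^2\log\rho/(\rho^2-1)>1$. Their total variation distance,

$$J(\rho)=2[\Phi(a_\rho)-\Phi(a_\rho/\rho)],$$

increases continuously from 0 to 1. Define $r$, $a$ and $B(\varepsilon)$ by

$$J(r)=\frac{\varepsilon}{1-\varepsilon},\qquad a=a_r,\qquad B(\varepsilon)=\tfrac12\log r, \tag{2.1}$$

and put

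$$\delta=n^{-1/2}+\frac{p}{n\log n}.$$

***Theorem 2.1:*** Consider the model (1.1)–(1.2), with $\varepsilon,\alpha\in(0,1/2)$.

(i) Let $0<\gamma<1-\varepsilon$. There are positive $c,C,n_0$, depending only on $\varepsilon,\gamma,\alpha$, such that for $n\ge n_0$ and $0\le p\le\gamma n$,

$$B(\varepsilon)+c\delta\le R(n,p)\le B(\varepsilon)+C\delta .$$

(ii) Let $\gamma>1-\varepsilon$. Then $R(n,p)=\infty$ for all large $n$ and all $p\ge\gamma n$.

Both lower bounds remain true if $\Sigma$ and $\mu$ are known.

***REMARK 2.1:*** The nuisance parameters affect the order of the excess only when $p$ is of larger order than $\sqrt n\log n$. If $p/n\to\gamma\in(0,1-\varepsilon)$, then $R(n,p)\to B(\varepsilon)$ at the exact rate $1/\log n$.

***REMARK 2.2:*** The symmetric loss in (1.3) is a convenience. Multiplying our estimate by a constant confines $\hat s/\sigma$ to any prescribed interval $[s^-,s^+]$ with $s^+/s^-=r$, up to factors $e^{\pm C\delta}$. The two-point arguments of Section 3 exclude any smaller ratio. So the conclusion also covers losses which weigh implosion and explosion differently.

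Table 1 compares $B(\varepsilon)$ with Table 4(a) of Martin and Zamar (1986). Their values are larger because they refer to Fisher consistent M-estimates centered at the median.

**Table 1. Min-Max Bias of Log Scale**

| $\varepsilon$ | $r$ | $a$ | $B(\varepsilon)$, for any limit of $p/n$ below $1-\varepsilon$ | Min-max M-estimate, $p=0$ |
|---|---|---|---|---|
| 0.05 | 1.115 | 1.055 | 0.054 | 0.063 |
| 0.10 | 1.259 | 1.117 | 0.115 | 0.135 |
| 0.20 | 1.696 | 1.273 | 0.264 | 0.324 |
| 0.30 | 2.588 | 1.495 | 0.475 | 0.609 |

The rest of this section proves the upper bound in (i). Constants depend only on $\varepsilon,\gamma,\alpha$, and $n$ is large. Call an event *likely* if its probability is at least $1-\alpha/10$, uniformly in the unknowns, conditionally on any outcome of the earlier steps at which the earlier likely events hold. The construction uses four such events.

### 2.2 Residuals with a Normal Blur of Known Size

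We may use a randomized estimate that fails with probability at most $\alpha/2$. Its median over the randomization is then a nonrandomized estimate that fails with probability at most $\alpha$.

Randomization removes $\Sigma$. Let $X$ be the $n\times p$ carrier matrix. Its law is invariant under rotations of $\mathbf R^n$, so $X(X^TX)^{-1/2}$ is a uniformly distributed orthonormal frame. If $U$ is an independent Wishart$(n,I_p)$ matrix, then

$$\tilde X=X(X^TX)^{-1/2}U^{1/2}$$

has independent standard normal entries, is independent of the errors, and has the column space of $X$. Our estimate will be unchanged when any vector of that space is added to $y$. Applied to $(\tilde X,y)$, it therefore takes the same value as at $(\tilde X,e)$. So we assume from now on that $\Sigma=I$.

***Lemma 2.1:*** Let $0<\gamma_1<1-\varepsilon$ and $\alpha'>0$. There is a constant $K_0$ with the following property. For large $m$ and $p\le\gamma_1m$, some regression equivariant estimate based on $m$ observations satisfies

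$$P\{\|\hat\beta-\beta\|^2\le K_0\sigma^2p/m\}\ge1-\alpha'$$

for all $\beta,\mu,\sigma,H$.

Split the sample into four blocks, the last three of size $N=\lfloor\theta n\rfloor$. Take $\theta>0$ so small that $\gamma/(1-3\theta)<1-\varepsilon$. Compute $\hat\beta$ from the first block, and set $\Delta=\hat\beta-\beta$ and $\tau=\|\Delta\|$. Given the first block, the other residuals

$$w_i=y_i-x_i^T\hat\beta=e_i-x_i^T\Delta$$

are independent with distribution

$$Q=F*N(0,\tau^2). \tag{2.2}$$

It is likely that $\tau^2\le C\sigma^2p/n$.

The law $Q$ is an $\varepsilon$-contamination of $N(\mu,\sigma^2+\tau^2)$, and $\varepsilon<1/2$. For large $C$ it gives mass above $1/2+c$ to $[\mu-C\sigma,\mu+C\sigma]$, and mass below $1/2-c$ to every interval of length $\sigma/C$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, it is likely that the residuals of the second block have median within $C\sigma$ of $\mu$ and MADM within a constant factor of $\sigma$.

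Use these two statistics as the origin and unit for the last two blocks. In the new units, keeping the old notation, we have for a constant $K$

$$|\mu|\le K,\qquad K^{-1}\le\sigma\le K,\qquad \tau^2\le K\lambda,\qquad\text{where }\lambda=\frac{\max(p,\sqrt n)}{n}. \tag{2.3}$$

The final estimate is converted back to the original unit.

The third block serves to estimate $\tau$. With $\psi=\tanh$, let

$$T=\frac1{N(N-1)}\sum_{i\ne j}\psi(w_i)\psi(w_j)\,x_i^Tx_j,\qquad V=\frac1N\sum_i\psi'(w_i).$$

***Lemma 2.2:*** For a constant $C_1$, it is likely that $|T/V^2-\tau^2|\le C_1n^{-1/2}$.

Set $t^2=(T/V^2-C_1n^{-1/2})_+$. Then

$$0\le\tau^2-t^2\le2C_1n^{-1/2}. \tag{2.4}$$

We underestimate $\tau$ on purpose. Removing less blur than is present leaves the contamination a probability distribution.

### 2.3 Removing the Blur

Fix a smooth, even characteristic function $k$ supported in $[-1,1]$, for example a normalized self-convolution of a smooth even bump. Put

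$$\Omega^2=\frac{\log n}{50K\lambda},\qquad \eta=\Omega^{-1/2}.$$

Let $L$ be the cumulative function of the signed measure with Fourier transform $k(\omega/\Omega)e^{t^2\omega^2/2}$. From the fourth block compute the empirical distribution $Q_N$ and

$$\hat G(u)=\frac1N\sum_iL(u-w_i).$$

By (2.2), the expectation of $\hat G$ is the distribution function of $G=F*W$, where $W$ has Fourier transform $k(\omega/\Omega)e^{-(\tau^2-t^2)\omega^2/2}$. By (2.4), $W$ is a symmetric *probability* distribution, with variance

$$|k''(0)|\,\Omega^{-2}+\tau^2-t^2\le C\delta. \tag{2.5}$$

Write $P_{\nu,s}=N(\nu,s^2)$. By Taylor's formula and (2.3), convolution with a symmetric law of variance $v$ moves the distribution function of $P_{\mu,\sigma}$ by at most $Cv$. Hence, for every interval $I$ and whatever $H$ may be,

$$-C\delta\le G(I)-(1-\varepsilon)P_{\mu,\sigma}(I)\le\varepsilon+C\delta,\qquad Q(I)\ge(1-\varepsilon)P_{\mu,\sigma}(I)-C\lambda. \tag{2.6}$$

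The sampling error of $\hat G(u)$ can be large where $H$ is concentrated, so we need a band of variable width. Let $K_1=(1+a)K$, and define

$$\ell(u)=Q_N([u-\eta,u+\eta]),\qquad D(u)=C_2\,n^{-1/2}\left\{1+n^{1/80}\sqrt{\ell(u)+\Omega^{-1}}\right\}.$$

***Lemma 2.3:*** For a suitable $C_2$, it is likely that all of the following hold:

$$\sup_u|Q_N(u)-Q(u)|\le Cn^{-1/2}, \tag{2.7}$$

$$|\hat G(u)-G(u)|\le D(u)\quad\text{for }|u|\le K_1, \tag{2.8}$$

$$\sup_u|\hat G(u)-G(u)|\le Cn^{-1/3}. \tag{2.9}$$

### 2.4 The Estimate

Call a pair $(\nu,s)$, with $|\nu|\le K$ and $K^{-1}\le s\le K$, *compatible* if it satisfies both of the following conditions.

(C1) For every interval $I$, bounded or not, $Q_N(I)\ge(1-\varepsilon)P_{\nu,s}(I)-C_3\lambda$.

(C2) Whenever $-K_1\le u<v\le K_1$,

$$-D(u,v)\le\hat G(v)-\hat G(u)-(1-\varepsilon)P_{\nu,s}([u,v])\le\varepsilon+D(u,v),$$

where $D(u,v)=D(u)+D(v)+C_3\delta$.

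By (2.6)–(2.8), we can fix $C_3$ so that $(\mu,\sigma)$ is compatible on the four likely events. Let $\underline s$ and $\bar s$ be the infimum and supremum of $s$ over compatible pairs, and define

$$\hat s=(\underline s\,\bar s)^{1/2}.$$

If no pair is compatible, set $\hat s=1$.

**Proof of the upper bound in Theorem 2.1(i):** On the likely events $\underline s\le\sigma\le\bar s$, so $|\log(\hat s/\sigma)|\le\frac12\log(\bar s/\underline s)$. It suffices to show that any two compatible pairs $(\nu_1,s_1)$, $(\nu_2,s_2)$ satisfy $s_2/s_1\le re^{C\delta}$.

Suppose that $\rho=s_2/s_1>r$. Write $P_1,P_2$ for the two normal laws, and take

$$I=[u,v]=[\nu_1-as_1,\ \nu_1+as_1].$$

Among intervals of given length, the one centered at $\nu_2$ has the largest $P_2$-probability. Since $\rho\le K^2$, it follows that

$$P_1(I)-P_2(I)\ge2[\Phi(a)-\Phi(a/\rho)]\ge\frac{\varepsilon}{1-\varepsilon}+c\log\frac\rho r. \tag{2.10}$$

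We first show that little mass lies near $u$ and $v$. Delete the closed intervals of radius $\eta$ about these two points. As $\eta\to0$, three intervals remain. Apply (C1) for the first pair to the middle one, and for the second pair to the outer two. By (2.10), their total $Q_N$-mass is at least

$$(1-\varepsilon)\{P_1(I)+1-P_2(I)\}-C(\eta+\lambda)\ge1-C(\eta+\lambda).$$

Therefore $\ell(u)+\ell(v)\le C(\eta+\lambda)\le C\lambda^{1/4}$, and

$$D(u)+D(v)\le Cn^{-1/2}\left(1+n^{1/80}\lambda^{1/8}\right).$$

If $\lambda\le n^{-1/4}$, the right side is at most $Cn^{-1/2}$. If $\lambda>n^{-1/4}$, it is at most $Cn^{-1/2+1/80}\le C\lambda/\log n$. In both cases $D(u,v)\le C\delta$.

Now combine the left inequality of (C2) for the first pair with the right inequality for the second. This gives

$$(1-\varepsilon)\{P_1(I)-P_2(I)\}\le\varepsilon+C\delta .$$

Comparison with (2.10) yields $\log(\rho/r)\le C\delta$. □

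## 3. LEAST FAVORABLE CONTAMINATIONS

Throughout this section $\Sigma=I$ and $\mu=0$. We use the usual two-point principle. Suppose that two priors, one on models with $\sigma=1$ and one on models with $\sigma=\rho$, give the data laws at total variation distance less than $1-2\alpha$. Then

$$R(n,p)\ge\tfrac12\log\rho. \tag{3.1}$$

Otherwise the event $\{\hat s<\sqrt\rho\}$ would, for some $\hat s$, have probability at least $1-\alpha$ under the first prior and at most $\alpha$ under the second.

### 3.1 The Term $n^{-1/2}$

Take $\beta=0$, $\rho=r\exp(c_0n^{-1/2})$ and $b=J(r)/J(\rho)$. Set

$$f_1=(1-\varepsilon)\{\phi_1+b(\phi_\rho-\phi_1)_+\},\qquad f_2=(1-\varepsilon)\{\phi_\rho+b(\phi_1-\phi_\rho)_+\}.$$

By (2.1), these are densities of the form (1.2), with scales 1 and $\rho$. We have

$$f_1-f_2=(1-\varepsilon)(1-b)(\phi_1-\phi_\rho),\qquad f_2\ge(1-\varepsilon)\,b\max(\phi_1,\phi_\rho).$$

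Hence $\int(f_1-f_2)^2/f_2\le C(1-b)^2\le Cc_0^2/n$. For small $c_0$ the $n$-fold products are within distance $1-2\alpha$, and (3.1) gives

$$R(n,p)\ge B(\varepsilon)+cn^{-1/2}. \tag{3.2}$$

This bound holds even if $\beta$ is known.

### 3.2 The Term $p/(n\log n)$

A high-frequency perturbation near a crossing point of $\phi_1$ and $\phi_r$ saves a little contamination mass. The saving can be spent on separating the two scales further.

***Lemma 3.1:*** There is $c_0>0$ such that, for all large $\Omega$ and $\rho=r\exp(c_0\Omega^{-2})$, there are probability densities $f_1\ge(1-\varepsilon)\phi_1$ and $f_2\ge(1-\varepsilon)\phi_\rho$ with the following properties.

(i) The Fourier transform of $h=f_1-f_2$ vanishes on $(-\Omega,\Omega)$, and $\int h^2+\int(1+y^2)|h(y)|\,dy\le C$.

(ii) For $j=1,2$ and all real $u$,

$$\int\frac{\{f_j(y-u)-f_j(y)\}^2}{f_j(y)}\,dy\le Cu^2e^{2u^2}.$$

The constant $C$ does not depend on $\Omega$.

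**Proof of the lower bound in Theorem 2.1(i):** In view of (3.2), assume $p\ge\sqrt n$. Give $\beta$ the uniform prior on the ball about the origin of radius $b=\sqrt{p/(8n)}$.

*Step 1: the coefficients cannot be located.* Consider at most $n$ observations with independent errors, each having a specified one of the densities $f_1,f_2$. Let $\beta'$ be any randomized estimate from them, and let $P$ be the joint law of $\beta$, the data and $\beta'$. Let $P^0$ be the corresponding law when the data are generated with zero coefficients, independently of $\beta$.

Since $x_i^T\beta$ is normal with variance at most $b^2\le1/8$, Lemma 3.1(ii) gives

$$E^0(dP/dP^0)^2\le(1+Cb^2)^n\le e^{Cp}.$$

By comparing volumes, $P^0\{\|\beta'-\beta\|\le c_1b\}\le c_1^p$. For a small constant $c_1$, not depending on $\Omega$, the Cauchy–Schwarz inequality now gives

$$P\{\|\beta'-\beta\|\le c_1b\}\le e^{-p}. \tag{3.3}$$

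Choose $\Omega^2=12\log n/(c_1b)^2$. This is of order $(n\log n)/p$, and it tends to infinity.

*Step 2: change one error at a time.* Let $P_i$ be the law of the data when the first $i$ errors have density $f_2$ and the rest have density $f_1$. Let $Z$ consist of all observations except the $i$th. The law of $(Z,x_i)$ is the same under $P_{i-1}$ and $P_i$, and so is the posterior $\Pi$ of $\beta$ given $Z$. The two conditional densities of $y_i$ differ by

$$h_*(y)=\int h(y-x_i^T\beta)\,\Pi(d\beta).$$

Thus the distance between $P_{i-1}$ and $P_i$ is at most $E\|h_*\|_1$.

Let $\beta'$ be a further draw from $\Pi$. It is a randomized estimate based on $Z$, and given $Z$ the vectors $\beta,\beta'$ are independent with law $\Pi$. The carrier $x_i$ is independent of all three. By Plancherel's theorem,

$$E\|h_*\|_2^2=\frac1{2\pi}\int|\hat h(\omega)|^2\,E\cos\{\omega x_i^T(\beta-\beta')\}\,d\omega=\frac1{2\pi}\int|\hat h(\omega)|^2\,Ee^{-\omega^2\|\beta-\beta'\|^2/2}\,d\omega .$$

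Only $|\omega|\ge\Omega$ contributes. By (3.3),

$$E\|h_*\|_2^2\le C(e^{-p}+n^{-6})\le Cn^{-6}.$$

Lemma 3.1(i) also gives $E\int y^2|h_*(y)|\,dy\le C$. Splitting the integral of $|h_*|$ at $|y|=n$, we obtain

$$E\|h_*\|_1\le\sqrt{2n}\,Cn^{-3}+Cn^{-2}\le Cn^{-2}.$$

Summing over $i$ shows that $P_0$ and $P_n$ are within distance $C/n$. By (3.1),

$$R(n,p)\ge B(\varepsilon)+\frac{c_0}{2\Omega^2}\ge B(\varepsilon)+\frac{cp}{n\log n}.$$

Together with (3.2), this proves the bound. □

### 3.3 Breakdown

The threshold $1-\varepsilon$ comes from a dimension count, as in the noiseless recovery of sparse vectors (Wu and Verdú, 2010).

**Proof of Theorem 2.1(ii):** Take $H=N(0,A^2)$, and give $\beta$ the prior $N(0,A^2I)$. Let $M$ be the diagonal matrix indicating the contaminated errors. Given $X$ and $M$, the vector $y/A$ is centered normal with covariance

$$XX^T+M+A^{-2}\sigma^2(I-M).$$

If at most $p$ errors are uncontaminated, the corresponding rows of $X$ are almost surely linearly independent. Then $XX^T+M$ is nonsingular, and as $A\to\infty$ the conditional law of $y/A$ converges in total variation to a limit that does not involve $\sigma$.

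Hence, for any $\rho$, the limiting distance between the data laws for $\sigma=1$ and $\sigma=\rho$ is at most $P\{\mathrm{Bin}(n,1-\varepsilon)>p\}$. This is less than $1-2\alpha$ for large $n$. So (3.1) holds for every $\rho$. □

## 4. MAXIMAL BIAS CURVES

The estimate of Section 2 is tuned to one value of $\varepsilon$, and we have not required it to be Fisher consistent. One may prefer a familiar functional with a good bias curve over a range of contamination fractions. The same construction provides this.

***Theorem 4.1:*** Under the assumptions of Theorem 2.1(i), there is a randomized estimate $\hat F$ of the error distribution with the following property. With probability at least $1-\alpha$, uniformly in the unknowns and with $\xi=C(\log n)^{-1/3}$,

$$F(u-\xi\sigma)-\xi\le\hat F(u)\le F(u+\xi\sigma)+\xi\quad\text{for all }u, \tag{4.1}$$

and

$$|\log\mathrm{MADM}(\hat F)-\log\mathrm{MADM}(F)|\le C\xi. \tag{4.2}$$

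**Proof:** Work in the units of (2.3). By (2.9), some distribution function is uniformly within $Cn^{-1/3}$ of $\hat G$. Let $\hat F$ be one such function. It is within $2Cn^{-1/3}$ of $G=F*W$. By (2.5) and Chebyshev's inequality, $W$ gives mass at most $C(\log n)^{-1/3}$ to $\{|u|>(\log n)^{-1/3}\}$. This proves (4.1).

The median of $F$ is bounded and its MADM lies in $[c,C]$, as in Section 2.2. On bounded sets, $F(v)-F(u)\ge c(v-u)$ for $u<v$. So (4.1) moves the median by at most $C\xi$. The $F$-mass of an interval about the median also grows at rate at least $c$ in the radius. Hence the MADM moves by at most $C\xi$ as well, which gives (4.2). □

The contamination neighborhoods are nested. The single estimate $\mathrm{MADM}(\hat F)/\Phi^{-1}(3/4)$ therefore reproduces the classical explosion and implosion bias curves of the scaled MADM at every fraction $\varepsilon'\le\varepsilon$, including zero bias at $\varepsilon'=0$.

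## 5. SCALE WHEN THE CARRIERS ARE ALSO CONTAMINATED

Now let the pairs $(x_i,y_i)$ be independent with law

$$\mathbf F=(1-\varepsilon)P+\varepsilon H.$$

Here $P$ is the model (1.1) with $N(\mu,\sigma^2)$ errors, and $H$ is any distribution on $\mathbf R^{p+1}$, so that leverage points are allowed. Define $R^*(n,p)$ by (1.3) for this larger family. The identity (2.2) fails, but the order of the excess can still be found up to a logarithm.

***Theorem 5.1:*** For $\varepsilon,\alpha\in(0,1/2)$ there are positive $\gamma_0,c,C,n_0$ such that, for $n\ge n_0$ and $p\le\gamma_0n$,

$$c\left(\frac1{\sqrt n}+\frac p{n\log n}\right)\le R^*(n,p)-B(\varepsilon)\le C\left(\frac1{\sqrt n}+\frac pn\right).$$

The idea is that a contamination which nearly maximizes the explosion must avoid a strip about the true regression plane. In that case $\beta$ can be estimated from the strip with very little bias.

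***Lemma 5.1:*** For each $c_0>0$ there are $\xi_0,C>0$ with the following property. Let $P$ be the standard normal law of $(z,e)\in\mathbf R^2$, and let $S$ be convex with $P(S)\ge c_0$. Let $P'$ be a nonsingular normal law with $|P'(A)-P(A)|\le\xi\le\xi_0$ for all squares $A\subset S$. Then, under $P'$, the regression slope of $e$ on $z$ is at most $C\xi$ in absolute value.

**Proof of Theorem 5.1:** The lower bound follows from $R^*\ge R$.

For the upper bound, let

$$q=(1-\varepsilon)\{2\Phi(a)-1\}=\varepsilon+(1-\varepsilon)\{2\Phi(a/r)-1\},$$

where the equality is (2.1). Since $a>1$ and $\phi_1(a)=\phi_r(a)$,

$$2\{1-\Phi(a)\}<2\phi_1(a)/a<2a\phi_r(a)<2\Phi(a/r)-1 .$$

Adding the two expressions for $q$ therefore shows that $q>1/2$.

Consider the strips $S(b,\nu,s)=\{(x,y):|y-x^Tb-\nu|\le as\}$. Under $P$, the variable $y-x^Tb$ is normal with variance at least $\sigma^2$. So $\mathbf F(S(b,\nu,s))\le\varepsilon+(1-\varepsilon)\{2\Phi(as/\sigma)-1\}$, and

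$$\mathbf F(S(b,\nu,s))\ge q\quad\text{implies}\quad s\ge\sigma/r. \tag{5.1}$$

Let $\mathbf F_1,\mathbf F_2$ be the empirical laws of the two halves of the sample. Let $\mathcal A$ be the class of intersections of at most four closed half-spaces. Its Vapnik–Chervonenkis dimension is $O(p+1)$. With probability at least $1-\alpha/2$ we therefore have $|\mathbf F_1-\mathbf F|\le\xi$ on $\mathcal A$, where $\xi=C\sqrt{(p+1)/n}$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). Take $\gamma_0$ so small that $\xi$ is small.

Call $(b,\nu,s)$ *clean* if some normal regression law $P'$, with coefficients $b$, errors $N(\nu,s^2)$ and a nonsingular carrier covariance, satisfies

$$|\mathbf F_1(A)-(1-\varepsilon)P'(A)|\le3\xi\qquad\text{for all }A\in\mathcal A,\ A\subset S(b,\nu,s).$$

Let $\hat b$ be the first component of a clean triple, or 0 if there is none. By DKW, with probability at least $1-\alpha/2$ we have $|\mathbf F_2-\mathbf F|\le\xi_2=Cn^{-1/2}$ on all strips with slope $\hat b$.

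Let $\tilde s$ be the infimum of those $s$ for which at least one of the following holds:

- $\mathbf F_1(S(b,\nu,s))\ge q+\xi$ for some $b,\nu$;
- $\mathbf F_2(S(\hat b,\nu,s))\ge q+\xi_2$ for some $\nu$.

Our estimate is $\sqrt r\,\tilde s$. Work on the two events above. By (5.1), $\tilde s\ge\sigma/r$. It remains to prove that

$$\tilde s\le\sigma\exp\{C(\xi^2+\xi_2)\}. \tag{5.2}$$

Let $S_0=S(\beta,\mu,\sigma)$. If $\varepsilon H(S_0)\ge2\xi$, then $\mathbf F_1(S_0)\ge q+\xi$ and $\tilde s\le\sigma$.

Otherwise the true triple is clean. Hence $\hat b$ comes from a clean triple, with strip $S'$ and law $P'$, say. Both strips have $\mathbf F_1$-mass at least $q-3\xi$. Consequently

$$P(S_0\cap S')\ge2q-1-9\xi\ge q-\tfrac12,$$

and $|P'(A)-P(A)|\le12\xi$ for all $A\in\mathcal A$ contained in $S_0\cap S'$.

Let $\tau^2=(\hat b-\beta)^T\Sigma(\hat b-\beta)/\sigma^2$. If $\tau>0$, put

$$z=\frac{x^T(\hat b-\beta)}{\sigma\tau},\qquad e=\frac{y-x^T\beta-\mu}{\sigma}.$$

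The set $S_0\cap S'$ corresponds to a parallelogram in the $(z,e)$ plane. Under $P$ the pair $(z,e)$ is standard normal, while under $P'$ the slope of $e$ on $z$ is $\tau$. Lemma 5.1 gives $\tau\le C\xi$.

Finally, $y-x^T\hat b$ is $N(\mu,\sigma^2(1+\tau^2))$ under $P$. So $\mathbf F(S(\hat b,\mu,s))\ge q+2\xi_2$ for $s=\sigma\sqrt{1+\tau^2}\,(1+C\xi_2)$. This proves (5.2). □

***REMARK 5.1:*** We do not know which side of Theorem 5.1 is sharp when $p$ is much larger than $\sqrt n$. In particular, it remains open whether leverage points raise the min-max bias when $p/n$ has a small positive limit. We have also not treated non-normal carriers or the boundary case $p/n\to1-\varepsilon$. No claim is made that our estimates are quick to compute.

## 6. PROOFS OF RESULTS

**Proof of Lemma 2.1**

Assume $p\ge1$. We use one of two criteria, according to the size of $p/m$, and bound all of its minimizers. The sets of minimizers transform equivariantly, so we may take $\beta=0$, $\mu=0$ and $\sigma=1$. A regression equivariant selection is obtained by applying a fixed rule to the least squares residuals and adding back the least squares coefficients.

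*Small $p/m$.* Form $m'=\lfloor m/2\rfloor$ differences of disjoint pairs of observations, divided by $\sqrt2$. The new carriers $x_i'$ are standard normal. The new errors $e_i'$ have a symmetric law which dominates $\frac14N(0,1)$. The least absolute deviations fit minimizes the convex function

$$\Lambda(b)=\frac1{m'}\sum_i\left(|e_i'-x_i'^Tb|-|e_i'|\right).$$

The symmetric remainder of the error law contributes a nonnegative amount to $E\Lambda(b)$. Hence, for $\|b\|\le1$,

$$E\Lambda(b)\ge\tfrac14\sqrt{2/\pi}\left(\sqrt{1+\|b\|^2}-1\right)\ge\|b\|^2/16 .$$

Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$E\sup_{\|b\|\le\rho}|\Lambda(b)-E\Lambda(b)|\le4\rho\sqrt{p/m'}.$$

Let $\rho=(64/\alpha')\sqrt{p/m'}$, and suppose $\rho\le1$. By Markov's inequality, with probability at least $1-\alpha'$ we have $\Lambda>0=\Lambda(0)$ on the sphere of radius $\rho$. All minimizers then lie inside it.

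*The remaining case.* Now $p/m$ is bounded below, so it suffices to bound $\|\hat\beta\|$ by a constant. Put $\zeta=(1-\varepsilon-\gamma_1)/4$. Minimize over $(b,\nu)$ the $\lceil(1-\varepsilon-\zeta)m\rceil$th smallest of the values $|y_i-x_i^Tb-\nu|$.

Choose $A$ with $(1-\varepsilon)\{2\Phi(A)-1\}>1-\varepsilon-\zeta$. With probability tending to one, the criterion at $(0,0)$ is at most $A$, and the carrier matrix has operator norm at most $3\sqrt m$. Assume both.

Let $\mathcal N$ be a maximal 1-separated subset of $\mathbf R^p$. It has at most $(2u+1)^p$ points of norm at most $u$. Given a minimizer $(b,\nu)$, choose $b'\in\mathcal N$ with $\|b-b'\|\le1$. At most $\zeta m$ indices satisfy $|x_i^T(b-b')|>3/\sqrt\zeta$. Put

$$A'=2(A+3/\sqrt\zeta),\qquad l=\lceil(1-\varepsilon-2\zeta)m\rceil-1 .$$

It follows that one of the residuals $e_i-x_i^Tb'$ has $l$ others within distance $A'$. Note that $l-p\ge\zeta m$ for large $m$.

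For a fixed $b'$ and given the errors, these residuals are independent normal variables with standard deviation $\|b'\|$. The probability of such a cluster is therefore at most $m2^m(A'/\|b'\|)^l$, whatever the errors are. Sum over the shells $2^j\le\|b'\|<2^{j+1}$ with $j\ge j_0$. The total is at most

$$m2^m\sum_{j\ge j_0}2^{(j+3)p}(A'2^{-j})^l\le m(16A')^m\sum_{j\ge j_0}2^{-j\zeta m}.$$

This tends to zero for a large constant $j_0$. Thus all minimizers satisfy $\|b\|\le2^{j_0}+1$ with probability tending to one. □

**Proof of Lemma 2.2**

Let $v=E\psi'(w)$. By (2.2) and (2.3), $c\le v\le1$. Normal integration by parts gives $E\{x\psi(w)\}=-v\Delta$, so $ET=v^2\tau^2$.

Since $|\psi|\le1$, the kernel of the U-statistic $T$ has second moment at most $p$, and its first projection has second moment at most $\tau^2$. Hence

$$\operatorname{Var}T\le\frac{4\tau^2}N+\frac{2p}{N(N-1)}\le\frac Cn .$$

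Also $EV=v$ and $\operatorname{Var}V\le1/N$. Chebyshev's inequality completes the proof. □

**Proof of Lemma 2.3**

The bound (2.7) is DKW. Write $L=L_0+g$, where $L_0$ is the distribution function with characteristic function $k(\omega/\Omega)$. The contribution of $L_0$ to $\hat G-G$ is an average of translates of $Q_N-Q$, so it is at most $Cn^{-1/2}$.

By Fourier inversion, with $b=t^2\Omega^2/2\le(\log n)/100$,

$$g(u)=\frac1{2\pi}\int_{-1}^1\sin(\Omega uv)\,\chi(v)\,dv,\qquad \chi(v)=k(v)\,\frac{e^{bv^2}-1}{v}.$$

Let $M=n^{1/100}\log n$. We have $|\chi|+|\chi'|\le Cbe^b\le CM$ and $\chi(\pm1)=0$. Direct estimation and one integration by parts give

$$|g(u)|\le CM\min\{1,(\Omega|u|)^{-1}\},\qquad |g'(u)|\le CM\Omega .$$

Therefore

$$Eg(u-w)^2\le CM^2\{Q([u-\eta/2,u+\eta/2])+\Omega^{-1}\}.$$

Note that $\Omega\le Cn^{1/4}\sqrt{\log n}$, so $\Omega^{-1}$ dominates both $n^{-1/2}$ and $(\log n)/n$. Apply Bernstein's inequality at the $O(n)$ points $u'$ of a grid of spacing $1/n$ in $[-K_1,K_1]$. With probability tending to one, at all of them,

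$$\left|\frac1N\sum_ig(u'-w_i)-Eg(u'-w)\right|\le CM\sqrt{\frac{\log n}{n}}\,\sqrt{Q([u'-\eta/2,u'+\eta/2])+\Omega^{-1}} .$$

For a general $u$, take the nearest grid point $u'$. Replacing $u'$ by $u$ changes the left side by at most $CM\Omega/n\le Cn^{-1/2}$. By (2.7), the $Q$-mass on the right is at most $\ell(u)+C\Omega^{-1}$. Since $M\sqrt{\log n}\le Cn^{1/80}$, this proves (2.8).

For (2.9), the contribution of $g$ is bounded, uniformly in $u$, by

$$\int_{-1}^1|\chi(v)|\,|\hat Q_N(\Omega v)-\hat Q(\Omega v)|\,dv,$$

where the hats denote characteristic functions. This has expectation at most $CM/\sqrt n$, and Markov's inequality applies. □

**Proof of Lemma 3.1**

Let $d=\phi_1-\phi_r$. It is positive exactly on $(-a,a)$ and has a simple zero at $a$. Choose a real, even Schwartz function $h_0$ with $h_0(0)=1$ whose Fourier transform is supported in $1\le|\omega|\le2$. For a small $\theta>0$, put

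$$h_1(y)=\theta\,\Omega^{-1}h_0'(\Omega(y-a)).$$

Then $\int h_1=0$, and pointwise

$$(d-h_1)_+\le d_+-h_1\mathbf 1\{d>0\}+|h_1|\mathbf 1\{|d|\le|h_1|\}.$$

We have

$$\int_{-a}^ah_1=\theta\Omega^{-2}\{1-h_0(-2a\Omega)\}=\theta\Omega^{-2}\{1+o(1)\}.$$

On $|y-a|\le a/2$ we have $|d|\ge c|y-a|$ and $|h_1|\le C\theta/\Omega$. So the last term in the pointwise bound contributes at most $C\theta^2\Omega^{-2}$ there. Elsewhere it contributes $o(\Omega^{-2})$. For a small fixed $\theta$ and large $\Omega$, it follows that

$$\int(d-h_1)_+\le J(r)-\frac{\theta}{2\Omega^2}.$$

Take $c_0=\theta/4$. Differentiation in $\log\rho$ gives $\|\phi_\rho-\phi_r\|_1\le4\phi_1(1)\log(\rho/r)\le c_0\Omega^{-2}$. Thus

$$\int(\phi_1-h_1-\phi_\rho)_+\le\frac\varepsilon{1-\varepsilon}-\frac{\theta}{4\Omega^2}. \tag{6.1}$$

Let $g_0$ be the Cauchy density, and define

$$f_1=(1-\varepsilon)\max(\phi_1,\phi_\rho+h_1)+\kappa g_0,\qquad f_2=(1-\varepsilon)\max(\phi_1-h_1,\phi_\rho)+\kappa g_0,$$

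with $\kappa$ chosen so that $\int f_2=1$. By (6.1), $\theta/(8\Omega^2)\le\kappa\le\varepsilon$. Since $f_1-f_2=(1-\varepsilon)h_1$, the function $f_1$ is also a probability density, and (i) holds.

For (ii), let $\Omega$ be large. On $|y-a|\le1$ we have $|h_1|\le\phi_1/4$ and $|h_1'|\le C$. Outside this interval,

$$|h_1|+|h_1'|\le C(\Omega|y-a|)^{-4}\le\kappa g_0/4 .$$

Each $f_j$ is Lipschitz, and these bounds give, almost everywhere,

$$f_j\ge c(\phi_1+\phi_\rho+\kappa g_0),\qquad |f_j'|\le|\phi_1'|+|\phi_\rho'|+C(\phi_1+\kappa g_0).$$

Match each term in the second bound with the corresponding term in the first. The resulting normal integrals are at most $C(1+u^2)e^{u^2}$, and $g_0(y-u)\le2(1+u^2)g_0(y)$. Hence

$$\int\frac{f_j'(y-u)^2}{f_j(y)}\,dy\le Ce^{2u^2}.$$

Now (ii) follows from $\{f_j(y-u)-f_j(y)\}^2\le u^2\int_0^1f_j'(y-vu)^2\,dv$. □

**Proof of Lemma 5.1**

The intersection of $S$ with a large fixed disc is convex, with area bounded below and perimeter bounded above. Its inradius is at least the ratio of the two. So it contains a square $A_0$ of fixed side.

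The function $f=\log(dP'/dP)$ is a polynomial of degree at most two. Let $M=\max_{A_0}|f|$. By equivalence of norms, the coefficients of $f$, and its gradient on $A_0$, are at most $CM$. Hence there is a subsquare $A$ of fixed side on which $f$ has constant sign and $|f|\ge M/2$. Then

$$\xi\ge|P'(A)-P(A)|\ge c\,(1-e^{-M/2}).$$

For small $\xi_0$ this gives $M\le C\xi$. The inverse covariance matrix $\Gamma$ of $P'$ is therefore within $C\xi$ of the identity. The slope in question is $-\Gamma_{12}/\Gamma_{22}$, so it is at most $C\xi$ in absolute value. □
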